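# Lower Bounds for the Capacity Inverse Minimum Cost Flow Problem on Planar Networks and for Single-path Flows

Claude

*Autonomous unpublished manuscript*

*Under the sum-type weighted Hamming distance, the capacity inverse minimum cost flow problem asks for a cheapest set of arc bounds whose modification makes a given flow optimal. The problem is NP-hard, and we determine how much can be gained in two special cases.*

*For planar networks with $m$ arcs and $b$-bit integer costs, where $\log m\le b\le m$, we give an algorithm that runs in $2^{O(\sqrt{mb})}$ time, up to a polynomial factor. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. For polynomially bounded costs, the optimal exponent is therefore $\Theta(\sqrt{m\log m})$.*

*In the second case, the given flow is one unit on a single path of an acyclic network, and only upper bounds may be modified, at unit penalties. We prove that this case is as hard to approximate as the general problem with polynomially bounded integer costs, up to a factor $1+\varepsilon$ and a polynomial increase in size.*

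**Keywords:** *Inverse problem, minimum cost flow, Hamming distance, planar network, Exponential Time Hypothesis, length-bounded cut*

## 1. Introduction

An inverse optimization problem starts from a feasible solution and seeks the least change of the data that makes it optimal. In the capacity inverse minimum cost flow (CaIMCF) problem, the solution is a flow $\boldsymbol{x}^0$ and the data that may change are the bounds on the arc flows. Under a weighted Hamming distance, each changed bound incurs a fixed penalty. One minimizes either the largest penalty (bottleneck type) or the total penalty (sum type).

Güler and Hamacher [9] introduced the CaIMCF problem and proved it NP-hard under the $l_1$ norm by a reduction from the feedback arc set problem. Aman and Tayyebi [1] solved the bottleneck-type problem in $O(nm\log n)$ time on networks with $n$ nodes and $m$ arcs. They also proved that the sum-type problem is strongly NP-hard on bipartite networks, and they proposed the study of special cases and of approximation algorithms. Liu and Yao [13] derived APX-hardness of the sum-type problem from the feedback arc set problem.

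The sum-type problem amounts to deleting arcs so that no negative cycle remains, or equivalently to deleting difference constraints so that the rest are consistent. Bérczi et al. [3] and Fichte et al. [5] studied its parameterized complexity in these forms.

We examine two cases in which the reduction from the feedback arc set problem gives no information.

The first is that of planar networks, where a minimum feedback arc set can be found in polynomial time [7, 14]. For $b$-bit integer costs with $b\ge\log m$, dynamic programming over a tree decomposition [5] has an exponent of order $b\sqrt m$. We show that, under the Exponential Time Hypothesis (ETH), the correct order is $\sqrt{mb}$ throughout the range $\log m\le b\le m$. The lower bound holds for planar bipartite networks with unit penalties.

The second is that of one unit of flow on a single path of an acyclic network, with fixed lower bounds. We reduce every instance with polynomially bounded integer costs to this case and lose only a factor $1+\varepsilon$ in the approximation ratio. Consequently, the classical length-bounded cut problem [2] is as hard to approximate as the sum-type problem with such costs, and hence as the feedback arc set problem.

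Section 2 fixes the notation and states the known results that we use. Section 3 treats planar networks, and Section 4 treats single-path flows. Section 5 relates the results and their proofs to earlier work, and Section 6 lists what remains open.

## 2. Preliminaries

Let $G(V,A,\boldsymbol l,\boldsymbol u,\boldsymbol c)$ be a network with $n$ nodes and $m$ arcs, without loops or isolated nodes, and let $\boldsymbol{x}^0$ be a feasible flow. The costs are integers of absolute value at most $C\ge1$. Each bound has a nonnegative rational penalty and an interval within which it may be moved. Logarithms are to base 2.

An arc $(i,j)\in A$ gives a residual arc $(i,j)$ of cost $c_{ij}$ if $x^0_{ij}<u_{ij}$. It gives a residual arc $(j,i)$ of cost $-c_{ij}$ if $x^0_{ij}>l_{ij}$. A residual arc $e$ disappears exactly when the corresponding bound is moved to $x^0_{ij}$. Its *weight* $w_e$ is the penalty of that bound if this move is allowed, and $\infty$ otherwise. We write $c_e$ for its cost.

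A *solution* is a set of residual arcs whose deletion leaves no negative directed cycle. By [1, problem (9)], the sum-type problem is

$$\min\ \Big\{\sum_{e\in F}w_e \;:\; F\text{ is a solution}\Big\}. \tag{1}$$

We denote the optimal value by OPT. We assume that it is finite, which can be checked in polynomial time.

A *potential* is a map $\pi:V\to\mathbb Z$. It *violates* a residual arc $e=(i,j)$ if $\pi_j-\pi_i>c_e$. A digraph with integer costs has no negative cycle if and only if some potential violates none of its arcs. This gives the following lemma.

**Lemma 2.1.** A set $F$ is a solution if and only if some potential violates no arc outside $F$. Hence OPT is the minimum, over all potentials, of the total weight of the violated arcs.

We call $(i,j)\in A$ *tight* if $\pi_j-\pi_i=c_{ij}$.

ETH asserts that, for some $\delta_0>0$, 3-SAT with $\nu$ variables cannot be decided in $O(2^{\delta_0\nu})$ time. We use the following standard consequence of the sparsification lemma [10] and the linear-size transformation in [20].

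**Lemma 2.2.** Under ETH, there is $\delta>0$ such that no algorithm decides in $O(2^{\delta L})$ time the satisfiability of CNF formulas with $L$ literal occurrences, at most three per clause and at most three per variable.

We also need the weighted planar separator theorem [12].

**Lemma 2.3.** A planar graph with $p$ nodes and nonnegative node weights has a set of at most $2\sqrt{2p}$ nodes whose deletion leaves no component with more than two thirds of the total weight.

## 3. The Planar Case

We begin with a reduction that trades the size of the network against the length of the costs. Its main feature is that $h$ bits can cross $h$ other bits within only $O(h)$ arcs.

**Proposition 3.1.** Let $\Phi$ be a formula as in Lemma 2.2, and let $1\le h\le L$ be an integer. In polynomial time, one can construct an instance of problem (1) and an integer $K$ with the following properties:

(a) The network is simple, planar and bipartite, and every bound can be moved to $\boldsymbol{x}^0$ at penalty 1.

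(b) There are at most $224L^2/h$ arcs, and the costs are nonnegative integers less than $2^{2h+1}$.

(c) $\mathrm{OPT}\le K$ if and only if $\Phi$ is satisfiable.

**Proof.** We first build a planar digraph whose arcs, called *links*, carry finite lists of integers. A potential *respects* a link $(i,j)$ with list $Q$ if $\pi_j-\pi_i\in Q$.

Number the literal occurrences from $0$ to $L-1$ in two ways. In the numbering $\rho$, the occurrences of each variable are consecutive. In the numbering $\kappa$, the occurrences in each clause are consecutive. An occurrence $o$ belongs to *row* $\lfloor\rho(o)/h\rfloor+1$ and to *column* $\lfloor\kappa(o)/h\rfloor+1$. Put

$$\alpha_o=2^{\rho(o)\bmod h},\qquad \beta_o=2^{h+(\kappa(o)\bmod h)},\qquad r=\lceil L/h\rceil .$$

Place nodes $v_{ij}$, $0\le i,j\le r$, in a square grid, with $i$ increasing downwards and $j$ to the right. Join them as follows, using new internal nodes for each path.

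- **Vertical sides.** From $v_{i-1,j}$ to $v_{ij}$, draw a directed path with one link for each occurrence $o$ in row $i$, in the order $\rho$. The list of this link is $\{0,\alpha_o\}$.
- **Horizontal sides.** From $v_{i,j-1}$ to $v_{ij}$, draw a directed path with one link for each occurrence $o$ in column $j$, in the order $\kappa$. The list of this link is $\{0,\beta_o\}$.
- **Diagonals.** From $v_{i-1,j-1}$ to $v_{ij}$, draw a directed path with one link for each occurrence $o$ in row $i$ or column $j$. The list is $\{0,\alpha_o\}$ if $o$ is only in the row, and $\{0,\beta_o\}$ if it is only in the column. If $o$ is in both, the list is $\{0,\alpha_o+\beta_o\}$ for a positive literal and $\{\alpha_o,\beta_o\}$ for a negated literal.
- **Variable links.** The occurrences of a variable form a subpath of the left boundary. Add a link from its first node to its last node, with list $\{0,\sum_o\alpha_o\}$, where the sum is over these occurrences.
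- **Clause links.** The occurrences in a clause form a subpath of the top boundary. Add a link from its first node to its last node. Its list consists of the sums of the $\beta_o$ over the nonempty subsets of these occurrences.

Each diagonal lies in its own cell. The variable and clause links span boundary subpaths that share no link, so they can be drawn outside the grid without crossings. Thus the digraph is planar. The number of links is at most

$$2(r+1)L+2rL+2L\le 8rL\le 16L^2/h .$$

Each list has at most seven elements, all between $0$ and $3\cdot2^{2h-1}$.

**Claim.** Some potential respects all links if and only if $\Phi$ is satisfiable.

*Necessity:* Suppose that $\pi$ respects all links. The cell in row $i$ and column $j$ contains three paths from $v_{i-1,j-1}$ to $v_{ij}$. They are the top side followed by the right side, the left side followed by the bottom side, and the diagonal. Adding the potential differences along any one of them gives a representation

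$$\pi(v_{ij})-\pi(v_{i-1,j-1})=\sum_{o\text{ in row }i}\alpha_o\xi_o+\sum_{o\text{ in column }j}\beta_o\zeta_o,\qquad \xi_o,\zeta_o\in\{0,1\}. \tag{2}$$

The coefficients in (2) are distinct powers of two, so the three paths give the same bits. Therefore $\xi_o$ is the same on all vertical sides in the row of $o$, and $\zeta_o$ is the same on all horizontal sides in the column of $o$.

Consider the cell where the row and the column of $o$ meet. Its diagonal forces $\zeta_o=\xi_o$ for a positive literal and $\zeta_o=1-\xi_o$ for a negated literal. Since all $\alpha_o$ are positive, the link of a variable forces the bits $\xi_o$ of its occurrences to be equal. These common values define a truth assignment in which the literal $o$ has value $\zeta_o$. The list of a clause link does not contain 0, so each clause has a true literal.

*Sufficiency:* Take a satisfying assignment. Let $\xi_o$ be the value of the variable of $o$, and let $\zeta_o$ be the value of the literal. Define

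$$\pi(v_{ij})=\sum_{o\text{ in rows }1,\dots,i}\alpha_o\xi_o+\sum_{o\text{ in columns }1,\dots,j}\beta_o\zeta_o .$$

Extend $\pi$ along the sides and diagonals with increments $\alpha_o\xi_o$, $\beta_o\zeta_o$ or $\alpha_o\xi_o+\beta_o\zeta_o$, according to the type of the link. On each path, the increments add up to the difference between the values at its ends, and each increment lies in its list. The variable and clause links are respected because the assignment is consistent and satisfies $\Phi$. This proves the claim.

We now turn the digraph into a network. For every link $(i,j)$ with list $Q$ and every $q\in Q$, create a node $t$, an arc $(i,t)$ of cost $q$, and an arc $(j,t)$ of cost 0. Then discard the links. Every arc has lower bound 0, upper bound 2 and flow $x^0=1$, and the supplies and demands are those of this flow. Each bound may be moved to 1 at penalty 1. All arcs lead from old nodes to new nodes, and a link is replaced by at most 14 arcs, so (a) and (b) hold.

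Every arc gives two opposite residual arcs. Neither is violated if the arc is tight, and exactly one is violated otherwise. Fix the potentials of the old nodes. The two arcs at a new node $t$ can both be made tight if and only if $\pi_j-\pi_i=q$, and one of them can always be made tight. Hence the least contribution of a link is $|Q|-1$ if it is respected, and $|Q|$ if it is not. Let $K$ be the sum of $|Q|-1$ over all links. Then (c) follows from Lemma 2.1 and the claim. □

Call an integer function $b(m)$, defined for $m\ge3$, *regular* if it is computable in time polynomial in $m$ and satisfies $3\le b(m)\le m$ and $b(m+1)\le2b(m)$.

**Theorem 3.2.** Under ETH, there is a constant $\gamma>0$ with the following property. For every regular function $b$, no algorithm solves problem (1) in

$$O\big(2^{\gamma\sqrt{m\,b(m)}}\big)$$

time on planar networks with $m$ arcs and integer costs in $[0,2^{b(m)})$. This holds even for simple bipartite networks in which every bound can be moved to $\boldsymbol{x}^0$ at penalty 1.

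**Proof.** Given $\Phi$, let $m$ be the least integer with $m\,b(m)\ge(224L)^2$. Then $224L\le m\le(224L)^2$. By regularity and the minimality of $m$,

$$m\,b(m)\le4(m-1)\,b(m-1)<(448L)^2 .$$

Apply Proposition 3.1 with $h=\min\{L,\lfloor(b(m)-1)/2\rfloor\}$. The costs are less than $2^{b(m)}$. If $h=L$, there are at most $224L\le m$ arcs. Otherwise $h\ge b(m)/4$, and there are at most $896L^2/b(m)\le m$ arcs.

Add zero-cost arcs from an old node to new leaves, with the same bounds, flow and penalties as before, until there are exactly $m$ arcs. This does not change OPT.

An algorithm as in the statement would now decide $\Phi$ in $O(2^{448\gamma L})+L^{O(1)}$ time. For $\gamma=\delta/448$, this contradicts Lemma 2.2. □

### 3.1. A matching algorithm

Guessing the potential of one node takes $O(\log(mC))$ bits. Along a tight arc, however, the potential of one end determines that of the other. We therefore look for separators that consist of a few connected groups of tight arcs. They have more nodes than ordinary separators, but shorter descriptions.

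We first reduce the degrees. Discard the arcs that give no residual arc, and then the isolated nodes. Regard each remaining arc as an edge that keeps its orientation, its cost and its one or two residual arcs.

Fix a planar embedding. Replace each node of degree $d>3$ by a path of $d$ nodes, and attach its $d$ edges to these nodes in their cyclic order. Each new edge has cost 0 and carries two opposite residual arcs of weight $\infty$. A potential of finite violated weight is constant on each such path, so OPT is unchanged.

The components can be treated separately. We may thus work with a connected planar multigraph $H$ that has $N\le2m$ nodes and maximum degree at most 3.

**Lemma 3.3.** There is an optimal potential $\pi^*$ with values in $[-NC,NC]$ whose tight edges contain a spanning tree of $H$.

**Proof.** Choose an optimal potential for which the spanning subgraph of tight edges has the fewest components. Suppose that some component $Z$ is not all of $H$. At least one edge leaves $Z$. Add to all potentials in $Z$ an integer of least absolute value that makes such an edge tight.

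On each edge $(i,j)$, the quantity $\pi_j-\pi_i-c_{ij}$ keeps its sign or becomes zero. No new residual arc is violated, and the number of components decreases, which is a contradiction.

Hence the tight edges connect $H$. Subtracting a constant so that one node has potential 0 gives the stated range. □

Put $k=\lceil\log(2NC+1)\rceil$. If $N<k$, we try all sets of the at most $3N$ residual arcs, and there are at most $2^{3\sqrt{Nk}}$ such sets. From now on, assume that $N\ge k$.

A *block* is a node set $B$ with $k\le|B|\le3k$, together with integer values in $[-NC,NC]$ on $B$, such that the edges inside $B$ that are tight for these values connect $B$.

**Lemma 3.4.**

(a) Every block has a description of $14k$ bits, from which it can be recovered in polynomial time.

(b) The nodes of $H$ can be partitioned into sets that are blocks with the values of $\pi^*$.

**Proof.** (a) A walk around a tight spanning tree of the block visits all its nodes in fewer than $6k$ steps. The first node and its value take at most $k$ bits each. Two bits per step suffice to name one of at most three edges or to stop. Since the edges are tight, the walk determines all the values.

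(b) Root the tree of Lemma 3.3 at a leaf, so that each node has at most two children. While at least $k$ nodes remain, take a deepest node whose remaining subtree has at least $k$ nodes, and cut off that subtree. It has at most $2k-1$ nodes. At the end, fewer than $k$ nodes remain. If there are any, they form a subtree adjacent to the last set cut off, and we add them to that set. □

The algorithm below receives a connected node set $U$ and fixed potentials on its neighbours. The *value* of an extension to $U$ is the total weight of the violated residual arcs with at least one end in $U$.

**Algorithm 1.**

**Input:** A connected node set $U$ of $H$ and potentials on the neighbours of $U$ outside $U$.

**Step 1:** If $|U|<k$, return $\infty$.

**Step 2:** Enumerate the families of at most $3\sqrt{|U|/k}$ disjoint blocks contained in $U$. Keep a family if its union $S$ leaves no component of $H[U\setminus S]$ with more than $2|U|/3$ nodes.

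**Step 3:** For each family kept, fix the potentials on $S$ to the values of its blocks, and call Algorithm 1 on each component of $H[U\setminus S]$. Add up the returned values and the weights of the violated arcs that have an end in $S$ and no end in $U\setminus S$.

**Step 4 (output):** Return the least total and the corresponding extension. If no total is finite, return $\infty$.

**Theorem 3.5.** On planar networks with $m$ arcs and integer costs of absolute value at most $C$, problem (1) can be solved in $2^{O(\sqrt{m\log(2mC)})}$ time, up to a factor polynomial in the input length. The penalties and the modification intervals may be arbitrary.

**Proof.** Run Algorithm 1 on the whole node set of $H$. Step 3 counts each residual arc with an end in $U$ exactly once. Hence every finite value returned is the value of an actual extension, and the final answer is at least OPT.

For the converse, call the sets in Lemma 3.4(b) *pieces*. We show by induction on $|U|$ that, if $U$ is a nonempty connected union of pieces and the fixed potentials agree with $\pi^*$, then the value returned is at most that of $\pi^*$.

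Such a set has at least $k$ nodes, so it passes Step 1. Contract each piece in $H[U]$ to one node, weighted by the size of the piece. The pieces are connected, so we obtain a planar graph with at most $|U|/k$ nodes. By Lemma 2.3, some family of at most $3\sqrt{|U|/k}$ pieces leaves components with at most $2|U|/3$ original nodes each.

With the values of $\pi^*$, this family is among those kept in Step 2. Each remaining component is again a connected union of pieces, so the induction hypothesis applies to it. This completes the induction, and the final answer is OPT.

It remains to bound the time. Let $R(p)$ be the largest number of families examined in a call with $|U|\le p$, including its recursive calls, and put $R(p)=1$ for $p<k$. For $p\ge k$, Lemma 3.4(a) shows that Step 2 examines at most

$$(2^{14k}+1)^{3\sqrt{p/k}}\le2^{45\sqrt{kp}}$$

families. Each of them causes at most $p\le2^k\le2^{\sqrt{kp}}$ recursive calls. Therefore

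$$R(p)\le2^{47\sqrt{kp}}\,R(\lfloor2p/3\rfloor).$$

The exponents are bounded by a geometric series, so $R(N)=2^{O(\sqrt{kN})}$. Each family takes polynomial time apart from the recursive calls. Since $N\le2m$ and $k=O(\log(2mC))$, the bound follows. □

**Corollary 3.6.** Let $b$ be regular with $b(m)\ge\log m$. Under ETH, the optimal running time for problem (1) on planar networks with $b(m)$-bit integer costs is $2^{\Theta(\sqrt{m\,b(m)})}$, up to a factor polynomial in the input length.

## 4. The Single-path Case

In this section, the path that carries the flow has just one arc. A *single-path instance* has the following form:

- The network is simple and acyclic, and all arcs have lower bound 0 and upper bound 1.
- The flow $\boldsymbol{x}^0$ sends one unit along an arc $(s,t)$ of positive integer cost $\Lambda$. Every other arc has flow 0 and cost 1.
- The lower bounds are fixed. The upper bound of each unused arc can be lowered to 0 at penalty 1.

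The residual network consists of the unused arcs and an arc $(t,s)$ of cost $-\Lambda$ and weight $\infty$. Problem (1) thus asks for the fewest unused arcs that meet every $s$–$t$ path of fewer than $\Lambda$ unused arcs. This is the *length-bounded cut problem* on an acyclic digraph. Its undirected version is defined in the same way.

**Theorem 4.1.** Let $I$ be an instance of problem (1) with integer costs of absolute value at most $C$, and let $1/\varepsilon$ be a positive integer. One can construct a single-path instance $I'$ with $(mC/\varepsilon+1)^{O(1)}$ arcs such that, for every $\sigma\ge1$, a $\sigma$-approximate solution of $I'$ can be turned into a $(1+\varepsilon)\sigma$-approximate solution of $I$. Both steps take time polynomial in the length of $I$, in $C$ and in $1/\varepsilon$. The same holds with an instance of the undirected length-bounded cut problem in place of $I'$.

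**Proof.** Put $\eta=\varepsilon/3$. We first make the weights small.

Let $z$ be the least nonnegative number such that the residual arcs of weight at most $z$ form a solution. This is the bottleneck-type optimum, and it can be computed in polynomial time [1]. There are at most $2m$ residual arcs, so $z\le\mathrm{OPT}\le2mz$. If $z=0$, then $I$ is already solved, so assume that $z>0$.

Call a residual arc *light* if its weight is at most $2mz$. The light arcs contain an optimal solution, and hence they form a solution. With $\theta=\eta z/(2m)$, give each light arc the new weight $\max\{1,\lceil w_e/\theta\rceil\}$. Give every other arc a new weight that exceeds the total new weight of the light arcs by 1.

A solution with an arc that is not light can be replaced by the set of all light arcs, which lowers its new weight. The old weight of a set of light arcs is at most $\theta$ times its new weight. Moreover, $\theta$ times the new optimum is at most $\mathrm{OPT}+2m\theta\le(1+\eta)\mathrm{OPT}$. So passing to the new weights loses a factor of at most $1+\eta$.

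From now on, $w$ and OPT refer to the new weights. They are positive integers, and their sum $W$ is polynomial in $m/\varepsilon$.

Put $P=n^2C$ and $T=(1+1/\eta)P$. Build an acyclic multigraph $D$ on the nodes $s$, $t$ and $(i,\tau)$, where $i\in V$ and $0\le\tau\le T$, as follows:

- For every residual arc $e=(i,j)$ and every step $\tau=1,\dots,T$, add $w_e$ parallel arcs of length $c_e$ from $(i,\tau-1)$ to $(j,\tau)$. These are the *copies* of $e$ in step $\tau$.
- For every $i\in V$, add the path $s,(i,0),(i,1),\dots,(i,T),t$. Each of its arcs has length 0 and is repeated $TW+1$ times.

Call an arc set $X$ of $D$ a *cut* if every $s$–$t$ path in $D-X$ has length at least $-nC$.

**Claim.** There is a cut with at most $T\cdot\mathrm{OPT}$ arcs. Conversely, from any cut $X$ one can compute a solution of weight at most $|X|/(T-P)$.

For the first part, take all copies of the arcs of an optimal solution $F$. A remaining $s$–$t$ path projects to a walk of the same length in the residual network without $F$. That network has no negative cycle, so the length is at least $-(n-1)C$.

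For the second part, if $|X|>TW$, then the set of all residual arcs is a solution of the required weight. Otherwise each of the zero-length paths survives in $D-X$. Let $F_\tau$ be the set of residual arcs all of whose copies in step $\tau$ belong to $X$. Then

$$\sum_{\tau=1}^T w(F_\tau)\le|X| . \tag{3}$$

Let $d_\tau(i)$ be the distance from $s$ to $(i,\tau)$ in $D-X$. The surviving zero-length paths and the definition of a cut give

$$0=d_0(i)\ge d_1(i)\ge\dots\ge d_T(i)\ge-nC\qquad\text{for all } i\in V.$$

The distances are integers, so $d_\tau\ne d_{\tau-1}$ in at most $n\cdot nC=P$ steps. In each of the other steps, every residual arc $e=(i,j)\notin F_\tau$ satisfies

$$d_\tau(j)\le d_{\tau-1}(i)+c_e=d_\tau(i)+c_e .$$

By Lemma 2.1, $F_\tau$ is then a solution. There are at least $T-P$ such steps, so by (3) the lightest of these solutions has weight at most $|X|/(T-P)$. This proves the claim.

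Since $T/(T-P)=1+\eta$, a $\sigma$-approximate minimum cut gives a solution of $I$ with ratio at most $(1+\eta)^2\sigma\le(1+\varepsilon)\sigma$.

It remains to express the cuts as solutions of a single-path instance. Put $M=(T+4)C$, and replace each arc of $D$ of length $\lambda$ by a path of $M+\lambda\ge2$ arcs of cost 1. Add the arc $(s,t)$ with cost

$$\Lambda=(T+2)M-nC .$$

Every $s$–$t$ path of $D$ has exactly $T+2$ arcs. It therefore becomes a path of fewer than $\Lambda$ arcs if and only if its length in $D$ is less than $-nC$. Deleting any arc of a replacement path has the same effect as deleting the original arc of $D$. Hence cuts and finite-weight solutions of the resulting instance $I'$ can be converted into each other without increasing their size. The number of arcs is polynomial in $m$, $C$ and $1/\varepsilon$.

For the undirected version, omit the arc $(s,t)$ and forget the orientations. A simple $s$–$t$ path that traverses some replacement path backwards traverses at least $T+4$ replacement paths. Its number of edges is then at least

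$$(T+4)(M-C)=(T+3)M>\Lambda .$$

So no new short path arises, and the same argument applies. □

**Corollary 4.2.** Fix $a\ge0$ and $d\ge1$. Either all or none of the following problems have a polynomial-time $O(\log^a m)$-approximation algorithm, where $m$ is the number of arcs or edges:

(a) problem (1) with integer costs of absolute value at most $m^d$;

(b) problem (1) on single-path instances;

(c) the undirected length-bounded cut problem.

**Proof.** Theorem 4.1 with $\varepsilon=1$ reduces (a) to (b) and to (c). In (b), we may assume that $\Lambda\le m$, since every path of unused arcs has fewer than $m$ arcs. So (b) is a special case of (a).

In (c), we may likewise assume that $\Lambda\le m+1$. Replace each edge by two opposite unused arcs of cost 1, and add the arc $(s,t)$ as in a single-path instance. This is an instance of (a), and each finite-weight solution gives a length-bounded cut of no greater size.

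Conversely, given a length-bounded cut, let $\pi_i$ be the minimum of $\Lambda$ and the distance from $s$ to $i$ after the cut is deleted. This potential violates at most one arc for each edge of the cut, and no other arc. The two optimal values are therefore equal. □

**Remark 1.** The feedback arc set problem is the case of (1) in which all residual costs are $-1$. By Theorem 4.1, a polynomial-time ratio of $o(\log m\log\log m)$ for single-path instances would improve on the $O(\log n\log\log n)$ ratio for feedback arc sets in [4, 18].

## 5. Comparison of results

The hardness results in [1, 9, 13] concern general or bipartite networks. NP-hardness on planar networks follows from that of the planar length-bounded cut problem [6], and Bérczi et al. [3] proved NP-hardness at bounded pathwidth.

The closest work on running times is that of Fichte et al. [5]. For unit penalties, they gave an algorithm with running time $(nC)^{\mathrm{tw}}$, up to a polynomial factor, where tw is the treewidth. They also proved an ETH lower bound in terms of $n$ and $C$, using complete constraint graphs. We know of no earlier planar lower bound whose exponent is given in terms of both the network size and the cost length.

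The table compares the exponents for planar networks. The middle column is the better of the treewidth bound and exhaustive search.

| Cost length $b$ | Earlier upper bound | Optimal exponent under ETH |
|---|---|---|
| $\log m$ | $O(\sqrt m\log m)$ | $\Theta(\sqrt{m\log m})$ |
| $\sqrt m$ | $O(m)$ | $\Theta(m^{3/4})$ |
| $m$ | $O(m)$ | $\Theta(m)$ |

Several ingredients of Section 3 are known. The row and column layout follows the grid tiling reductions of Marx [15], and parallel equations are used to encode a list of values in [5]. The tree partition in Lemma 3.4(b) is that of Frederickson [8]. Guessing a separator of a planar graph defined by the unknown optimum is the strategy of Marx and Pilipczuk [16]. What we add is the crossing of $h$ bits with $h$ bits in $O(h)$ arcs, and separators made of tight blocks, which show that this saving is the best possible under ETH.

For the length-bounded cut problem, Baier et al. [2] proved NP-hardness of approximation within 1.1377. Lee [11] excluded every constant factor under the Unique Games Conjecture. A recent preprint [17] states that every constant factor is NP-hard for directed feedback vertex set, and Theorem 4.1 carries this over to single-path instances by the usual node splitting. We do not claim constant-factor hardness as a contribution. The new point is that Theorem 4.1 applies to every instance and every ratio, including ratios that grow with the input.

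Layered copies of a Unique Games gadget appear in [11] and in Svensson's work on vertex deletion in acyclic digraphs [19]. Svensson also counts the layers in which a monotone labelling changes. Our proof applies this counting idea to the distance labels of an arbitrary residual network.

## 6. Conclusion and Future Research

We proved limits on what two natural restrictions can achieve for the sum-type CaIMCF problem. On planar networks with $b$-bit integer costs and $\log m\le b\le m$, the optimal exponent under ETH is $\Theta(\sqrt{mb})$. For single-path flows with fixed lower bounds, approximation is as hard as for arbitrary flows with polynomially bounded integer costs, up to a factor $1+\varepsilon$ and a polynomial increase in size.

Two questions remain open. For planar networks with costs bounded by a constant, our bounds on the exponent are $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$, and they do not match. Also, the reduction in Theorem 4.1 is polynomial in $C$ rather than in $\log C$, and we do not know whether it extends to costs written in binary.

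## References

[1] Aman, M. and Tayyebi, J. (2014), Capacity inverse minimum cost flow problem under the weighted Hamming distances, *Iranian Journal of Operations Research*, 5(2), 12-25.

[2] Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H. and Skutella, M. (2010), Length-bounded cuts and flows, *ACM Transactions on Algorithms*, 7(1), Article 4.

[3] Bérczi, K., Göke, A., Mendoza-Cadena, L.M. and Mnich, M. (2022), Resolving infeasibility of linear systems: a parameterized approach, arXiv:2209.02017.

[4] Even, G., Naor, J., Schieber, B. and Sudan, M. (1998), Approximating minimum feedback sets and multicuts in directed graphs, *Algorithmica*, 20, 151-174.

[5] Fichte, J.K., Groven, J., Jonsson, P., Lagerkvist, V. and de Vlas, J.M. (2026), Maximum satisfiability of simple temporal problems, arXiv:2607.23785.

[6] Fluschnik, T., Hermelin, D., Nichterlein, A. and Niedermeier, R. (2018), Fractals for kernelization lower bounds, *SIAM Journal on Discrete Mathematics*, 32, 656-681.

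[7] Frank, A. (1981), How to make a digraph strongly connected, *Combinatorica*, 1, 145-153.

[8] Frederickson, G.N. (1985), Data structures for on-line updating of minimum spanning trees, with applications, *SIAM Journal on Computing*, 14, 781-798.

[9] Güler, Ç. and Hamacher, H.W. (2010), Capacity inverse minimum cost flow problem, *Journal of Combinatorial Optimization*, 19, 43-59.

[10] Impagliazzo, R., Paturi, R. and Zane, F. (2001), Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, 63, 512-530.

[11] Lee, E. (2017), Improved hardness for cut, interdiction, and firefighter problems, *Proceedings of ICALP 2017*, arXiv:1607.05133.

[12] Lipton, R.J. and Tarjan, R.E. (1979), A separator theorem for planar graphs, *SIAM Journal on Applied Mathematics*, 36, 177-189.

[13] Liu, L. and Yao, E. (2016), Capacity inverse minimum cost flow problems under the weighted Hamming distance, *Optimization Letters*, 10, doi:10.1007/s11590-015-0919-y.

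[14] Lucchesi, C.L. and Younger, D.H. (1978), A minimax theorem for directed graphs, *Journal of the London Mathematical Society* (2), 17, 369-374.

[15] Marx, D. (2007), On the optimality of planar and geometric approximation schemes, *Proceedings of FOCS 2007*, 338-348.

[16] Marx, D. and Pilipczuk, M. (2022), Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, *ACM Transactions on Algorithms*, 18(2).

[17] OpenAI (2026), Constant-factor hardness of directed feedback vertex set, preprint, github.com/openai/math.

[18] Seymour, P.D. (1995), Packing directed circuits fractionally, *Combinatorica*, 15, 281-288.

[19] Svensson, O. (2013), Hardness of vertex deletion and project scheduling, *Theory of Computing*, 9, 759-781.

[20] Tovey, C.A. (1984), A simplified NP-complete satisfiability problem, *Discrete Applied Mathematics*, 8, 85-89.
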